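# The depth-based covariate conditional tail expectation at low levels: sharper bounds, and minimax rates for halfspace depth under a margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-based Covariate-Conditional-Tail-Expectation (CCTE) is the mean of a cost $Y$ given that a vector of risk factors has depth at most $\alpha$. Armaut, Diel and Laloë obtained a rate for its plug-in estimator as $\alpha\to0$, for levels $\alpha\gg n^{-1/2}$ and a smooth distribution function $F$ of the depth. We prove a finite-sample bound that contains and improves their theorem. It requires only pointwise concentration of the empirical depth and $Y\in L^{1/(1-\gamma)}$ for some $\gamma\in(0,1]$. For the halfspace, simplicial and $h$-mode depths, under a margin condition at level $\alpha$, a leave-one-out estimator has error of order at most
$$F(\alpha)^{\gamma-1}\big\{(n_2F(\alpha))^{-(\gamma\wedge1/2)}+(n\alpha)^{-\gamma/2}\big\}$$
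when $n_2F(\alpha)$ and $n\alpha$ diverge. Here $n$ risk vectors are observed, $n_2$ of them with their cost. For halfspace depth in fixed dimension $d\ge2$, this rate is minimax under the margin condition. We verify that condition for halfspace depth at all small levels when the law is log-concave. For halfspace and simplicial depths and any atomless law, we verify it outside an arbitrarily small logarithmic proportion of levels.

## 1. Introduction

How large is a cost, on average, when the factors that drive it take unusual values? When there is one factor, equal to the cost itself, actuarial theory answers with the conditional tail expectation $\mathbb E[X\mid X>\mathrm{VaR}(\alpha)]$ (see [7]). A vector $X\in\mathbb R^d$ has no canonical tail. Di Bernardino, Laloë and Servien [9] condition a cost $Y$ on level sets of the multivariate distribution function, which privileges the coordinate directions. Armaut, Diel and Laloë [1] use instead a depth $D$, that is, a measure of the centrality of a point with respect to the law $P$ of $X$ (see [23]). They define
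$$\mathrm{CCTE}_{D,\alpha}(Y,X):=\mathbb E[Y\mid D(X,P)\le\alpha].\tag{1.1}$$

In [2], the same authors ask how fast $\alpha$ may tend to zero if (1.1) is to be estimated without extrapolation. They estimate the depth from $n_1$ observations and average the cost over $n_2$ others. Let $F$ be the distribution function of $D(X,P)$. Their assumption (H0) is that the empirical depth has pointwise deviation probabilities at most $ce^{-c_0n_1\varepsilon^2}$, that $F$ is $C^1$ near zero, and that $F(0)=0<F(t)$ for $t>0$. For $Y\in L^{1/(1-\gamma)}$ with $\gamma\in[1/2,1]$, their Theorem 3.2 bounds the error by $O_P(u^{-1}\vee v^{-1}\vee w^{-1})$, provided that
$$u=n_2^{1/2}F(\alpha)^{2-\gamma},\qquad v=F(\alpha)e^{c_0\gamma n_1\alpha^2},\qquad w=n_1^{\gamma/2}F(\alpha)\big(\max_{[0,2\alpha]}F'\big)^{-\gamma}\tag{1.2}$$
all diverge.

This result needs $n_1\alpha^2\to\infty$ and comes with no lower bound. Moreover, (H0) forces $F(\alpha)=O(\alpha)$. That fails for the halfspace depth of the uniform law on a ball in dimension $d\geq2$, where $F(\alpha)$ is of order $\alpha^{2/(d+1)}$. The halfspace and simplicial depths are accordingly treated in [2] only on the real line, and the control of $F$ under an unknown law is left open.

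We obtain three improvements.

* **A sharper general theorem.** Theorem 3.1 is non-asymptotic, needs no regularity of $F$, and allows costs with infinite variance. Under (H0) it multiplies the term $u^{-1}$ by $F(\alpha)^{1/2}$. The resulting term is optimal under the moment assumption, for every depth and every law (Proposition 4.1).
* **The lowest reachable level.** For bounded costs and halfspace depth, under a margin condition on an atomless law, one sample of size $n$ suffices as soon as $n\alpha\to\infty$. For $d\ge2$ this is necessary in the minimax sense. Theorem 4.2 gives the minimax rate jointly in $n_1$, $n_2$, $\alpha$, $F(\alpha)$ and $\gamma$, with no logarithmic gap.
* **General multivariate laws.** In every dimension, we verify the margin condition at most levels for every atomless law (halfspace and simplicial depths), and at all small levels for every log-concave law (halfspace depth).

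Margin conditions go back to Polonik [20], and their combination with pointwise concentration to Audibert and Tsybakov [3] and Rigollet and Vert [21]. Uniform ratio consistency of the empirical halfspace depth in the tails is studied in [10, 22], and extrapolation of depth regions under regular variation in [15]. For halfspace depth, $F$ is the wet-part function of stochastic geometry [5, 13, 19], and our log-concave result uses the doubling theorem of Giannopoulos and Pafis [13]. These works do not estimate (1.1).

Section 2 fixes the notation. Section 3 gives the upper bounds, first in general and then for particular depths. Section 4 gives the lower bounds and Section 5 concludes. Proofs are in Section 6, and two auxiliary facts on halfspace depth are proved in Appendix A.

## 2. Notations

We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $|A|$ for cardinality, $A\Delta B$ for the symmetric difference, and $[N]=\{1,\dots,N\}$. Limits and the symbols $O_P$, $o_P$ refer to $\alpha\to0$, the sample sizes being functions of $\alpha$. We set
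$$D(x)=D(x,P),\qquad F(t)=\mathbb P(D(X)\le t),\qquad\theta_\alpha=\mathrm{CCTE}_{D,\alpha}(Y,X),$$
and always assume $F(\alpha)>0$.

Throughout, $\gamma\in(0,1]$, $\bar\gamma=\gamma\wedge\frac12$, $r=1/(1-\gamma)\in(1,\infty]$ and $Y\in L^r$. The size of the cost on the risk regions is measured by
$$M(\alpha):=\sup_{t\ge\alpha}F(t)^{\gamma-1}\|Y\mathbf 1_{D(X)\le t}\|_r\le F(\alpha)^{\gamma-1}\|Y\|_r.\tag{2.1}$$
This is the supremum of the conditional $L^r$ norms of $Y$ given $D(X)\le t$, for $t\geq\alpha$. In particular $|\theta_\alpha|\le M(\alpha)$.

We use Bernstein's inequality as follows. If $Z$ is a sum of independent centered variables bounded by $1$ in absolute value, and $\operatorname{Var}Z\le s$, then for $y>0$,
$$\mathbb P(Z>y)\le e^{-y^2/(2s+2y/3)},\qquad\mathbb P(Z>\sqrt{2sy}+y)\le e^{-y}.\tag{2.2}$$

## 3. Rates for the depth-based CCTE at low levels

### 3.1. General setting

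We observe i.i.d. copies $(Y_i,X_i)_{i\le n_2}$ of $(Y,X)$ and, independently, $n_1$ further i.i.d. copies of $X$. Put $n=n_1+n_2$. Let $D_m(x)$ be an estimator of $D(x)$ built from $m$ observations, jointly measurable in $x$ and the data. We consider
$$\hat\theta_\alpha:=\frac1{|J|}\sum_{i\in J}Y_i,\qquad J:=\{i\le n_2:D_m^{(i)}(X_i)\le\alpha\},$$
with $0/0=0$, for two choices of $D_m^{(i)}$.

* The **split estimator** of [1, 2] computes $D_m^{(i)}$ from the $m=n_1$ additional observations.
* The **leave-one-out estimator** computes it from all $m=n-1$ risk vectors other than $X_i$. Here $n_1=0$ is allowed.

Unless stated otherwise, the results hold for both. We use two assumptions.

**Assumption (H1).** There are $\kappa\in[0,1]$, $c\ge1$ and $c_0>0$ such that, for the sizes $m$ considered, all $x\in\mathbb R^d$ and all $\varepsilon>0$,
$$\mathbb P(|D_m(x)-D(x)|>\varepsilon)\le c\exp\Big(-\frac{c_0m\varepsilon^2}{(D(x)+\varepsilon)^\kappa}\Big).$$

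**Assumption (H2)** (margin condition at level $\alpha$, with constant $\Lambda\ge1$). For all $\varepsilon>0$,
$$\mathbb P(|D(X)-\alpha|\le\varepsilon\alpha)\le\Lambda\varepsilon e^{\Lambda\varepsilon}F(\alpha).$$

For $\kappa=0$, (H1) is the concentration part of (H0), read uniformly in $\varepsilon$ as it is used in [2]. Our three examples satisfy (H1) with $\kappa=1$ for every law. Define
$$\psi(t):=1\wedge c\exp\Big(-\frac{c_0m(t-\alpha)^2}{(\alpha+2|t-\alpha|)^\kappa}\Big),\qquad\rho:=\frac{\mathbb E\,\psi(D(X))}{F(\alpha)}.$$

**Theorem 3.1.** *Suppose that (H1) holds, and let $z>0$.*

*(i) With $R:=(n_2F(\alpha))^{-\bar\gamma}+\rho^\gamma$,*
$$\mathbb P\big(|\hat\theta_\alpha-\theta_\alpha|>zM(\alpha)R\big)\le\frac8z+2R.$$

*(ii) If (H2) also holds, put*
$$R^*:=(n_2F(\alpha))^{-\bar\gamma}+\Big(\frac{\Lambda^2}{c_0m\alpha^{2-\kappa}}\Big)^{\gamma/2}.$$
*Then, for a constant $C$ depending only on $c$,*
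$$\mathbb P\big(|\hat\theta_\alpha-\theta_\alpha|>zM(\alpha)R^*\big)\le C\Big(\frac1z+R^*\Big).$$

Part (i) improves Theorem 3.2 of [2] under its own assumptions.

**Corollary 3.2.** *Suppose that (H0) holds and $\gamma\ge1/2$. If $F(\alpha)^{-1/2}u$, $v$ and $w$ tend to infinity, the split estimator satisfies*
$$|\hat\theta_\alpha-\theta_\alpha|=O_P\big(F(\alpha)^{1/2}u^{-1}\vee v^{-1}\vee w^{-1}\big).$$

When the first term of $R$ dominates, the limit law can be identified.

**Corollary 3.3.** *Suppose that (H1) holds, $\gamma>1/2$, and $\sigma_\alpha^2:=\operatorname{Var}(Y\mid D(X)\le\alpha)>0$. If $M(\alpha)=O(\sigma_\alpha)$, $n_2F(\alpha)\to\infty$ and $n_2F(\alpha)\rho^{2\gamma}\to0$, then*
$$\sqrt{n_2F(\alpha)}\,(\hat\theta_\alpha-\theta_\alpha)/\sigma_\alpha\longrightarrow\mathcal N(0,1)\quad\text{in distribution}.$$

We now turn to (H2). It holds with $\Lambda=2\ell$ if $\ell\ge1$ and
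$$|\log F(t)-\log F(\alpha)|\le\ell\,|\log t-\log\alpha|\quad\text{for all }t>0.\tag{3.1}$$
Indeed, the probability in (H2), divided by $F(\alpha)$, is then at most
$$(1+\varepsilon)^\ell-(1-\varepsilon)_+^\ell\le e^{\ell\varepsilon}-1+\ell\varepsilon\le2\ell\varepsilon e^{\ell\varepsilon}.$$
A polynomial lower bound on $F$ is enough to ensure (3.1) at most levels.

**Proposition 3.4.** *Suppose that $F(t)\ge t^\beta$ on $(0,t_0]$, with $\beta\ge1$ and $t_0<1$. Let $E_\Lambda$ be the set of levels at which (H2) fails with constant $\Lambda$. For all $\alpha_0\in(0,t_0]$,*
$$\frac1{\log(1/\alpha_0)}\int_{E_\Lambda\cap[\alpha_0,1]}\frac{d\alpha}\alpha\le\frac{12\beta}\Lambda.$$

We say that a set of levels has *logarithmic density one* if the corresponding ratio for its complement tends to zero as $\alpha_0\to0$.

### 3.2. Tukey and simplicial depths

**Example 3.5 (Tukey depth).** The halfspace depth $HD(x)$ is the infimum of $P(H)$ over closed halfspaces $H\ni x$. Its estimator $HD_m$ is the halfspace depth of the empirical measure. By Proposition A.1, every law on $\mathbb R^d$ satisfies (H1) with $\kappa=1$, $c=7$ and $c_0=1/(400^2d)$.

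**Example 3.6 (Simplicial depth).** The simplicial depth $SD(x)$ is the probability that $x$ lies in the convex hull of $d+1$ independent copies of $X$. For $m\ge d+1$, let $SD_m(x)$ be the associated $U$-statistic. It is an average of means of $\lfloor m/(d+1)\rfloor$ independent Bernoulli variables with parameter $SD(x)$ [16, Section 5]. By Jensen's inequality, it obeys the exponential moment bounds of one such mean, and hence Bernstein's inequality. So (H1) holds with $\kappa=1$, $c=2$ and $c_0=1/(4d+4)$.

Suppose that $P$ is atomless, and let $X'$ be an independent copy of $X$. By Fubini's theorem, $\mathbb P(\langle u,X-X'\rangle=0)=0$ for almost every direction $u$, so some projection of $X$ is atomless (see also [19, Lemma 3.1]). For each $t\in(0,1)$ there is thus a closed halfspace of mass $t$. Its points satisfy $HD\le t$. They also satisfy $SD\le(d+1)t$, since a simplex meeting the halfspace has a vertex in it. Therefore
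$$F(t)\ge t\ \text{ for }HD,\qquad F(t)\ge t/(d+1)\ \text{ for }SD,\qquad0<t<1.\tag{3.2}$$
Proposition 3.4 applies, with $\beta=1$ and $\beta=2$ respectively.

**Corollary 3.7.** *Let $d\ge1$, and suppose that $m\alpha\to\infty$ and $n_2F(\alpha)\to\infty$.*

*(i) If $D=HD$ and $P$ has a log-concave density, then*
$$|\hat\theta_\alpha-\theta_\alpha|=O_P\Big(M(\alpha)\big\{(n_2F(\alpha))^{-\bar\gamma}+(m\alpha)^{-\gamma/2}\big\}\Big),\tag{3.3}$$
*with constants depending only on $d$.*

*(ii) Let $D$ be $HD$ or $SD$, and let $P$ be any atomless law. Let $\Lambda(\alpha)$ increase to infinity as $\alpha\downarrow0$, arbitrarily slowly, with $\Lambda(\alpha)^2=o(m\alpha)$. Along a set of levels of logarithmic density one, (3.3) holds with $m\alpha$ replaced by $m\alpha/\Lambda(\alpha)^2$.*

In particular, take a bounded cost and a single sample of size $n$ with $n\alpha\to\infty$. By (3.2), the leave-one-out estimator is consistent in case (i), and along a set of levels of logarithmic density one in case (ii).

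**Remark 3.8.** For $d=1$ and an atomless law, $F(t)$ equals $2t$ for $HD$ and $1-\sqrt{1-2t}$ for $SD$ on $[0,1/2]$. In both cases $t\le F(t)\le2t$ there, and $F'\le2$ on $[0,1/4]$. So (H2) holds with $\Lambda=4$ for all $\alpha\le1/8$. For $\gamma\ge1/2$, the rate $n_2^{-1/2}\alpha^{\gamma-2}\vee n_1^{-\gamma/2}\alpha^{-1}$ of [2] therefore becomes
$$n_2^{-1/2}\alpha^{\gamma-3/2}\vee n_1^{-\gamma/2}\alpha^{\gamma/2-1}$$
for the same estimator. Both terms gain a power of $\alpha$.

### 3.3. Multivariate $h$-mode depth

For fixed $h>0$, let $b=(h\sqrt{2\pi})^{-1}$ and $D_h(x)=\mathbb E[be^{-\|x-X\|^2/(2h^2)}]$. The estimator is the corresponding empirical mean. Its summands lie in $[0,b]$ and have variance at most $bD_h(x)$. By (2.2), every law satisfies (H1) with $\kappa=1$, $c=2$ and $c_0=1/(2b)$.

**Corollary 3.9.** *Let $d\ge2$, $D=D_h$ and $X\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ has extreme eigenvalues $0<\lambda_{\min}\le\lambda_{\max}$. Then $F(\alpha)=\alpha^{1+h^2/\lambda_{\max}+o(1)}$, and (3.3) holds whenever $m\alpha\to\infty$ and $n_2F(\alpha)\to\infty$. For bounded $Y$, the leave-one-out estimator has error $O_P((n_2F(\alpha))^{-1/2})$ under the sole condition $n_2F(\alpha)\to\infty$.*

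For bounded costs, [2, Corollary 3.7] requires $n_2\gg\alpha^{-2(1+h^2/\lambda_{\min})}$. The exponent is thus at least halved.

## 4. Lower bounds

The first term of our rate is unavoidable even if $P$ is known.

**Proposition 4.1.** *Fix any $D$, $P$ and $\alpha$, and put $p=F(\alpha)$. For every estimator $\tilde\theta$, there is a law of $(Y,X)$ with $X\sim P$ and $\|Y\|_r\le1$ under which*
$$\mathbb P\Big(|\tilde\theta-\theta_\alpha|\ge\tfrac14p^{\gamma-1}\big(1\wedge(n_2p)^{-\bar\gamma}\big)\Big)\ge\tfrac14.$$

For halfspace depth the second term is unavoidable too, even when $F(\alpha)$ is much larger than $\alpha$. Let $\mathcal C(\alpha,p)$ be the class of laws of $(Y,X)$ such that $\|Y\|_r\le1$, $P$ is atomless, $p\le F(\alpha)\le6p$, and (H2) holds at level $\alpha$ with $\Lambda=30$. Define the minimax error
$$\mathcal R:=\inf\Big\{z>0:\ \sup_{\mathcal C(\alpha,p)}\mathbb P(|\tilde\theta-\theta_\alpha|>z)\le\tfrac15\text{ for some estimator }\tilde\theta\Big\}.$$

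**Theorem 4.2.** *Let $D=HD$, $d\ge2$, $0<\alpha\le p\le1/14$, $n_1\ge0$ and $n_2\ge2$. Put*
$$\Psi:=p^{\gamma-1}\Big(1\wedge\big\{(n_2p)^{-\bar\gamma}+(n\alpha)^{-\gamma/2}\big\}\Big).$$
*For an absolute constant $C$,*
$$C^{-1}\Psi\le\mathcal R\le Cd^{\gamma/2}\Psi.$$
*The leave-one-out estimator attains the upper bound once the expression in braces is below a constant depending only on $d$.*

For $|Y|\le1$ and a single sample, $\Psi$ is of order $1\wedge(n\alpha)^{-1/2}$, whatever $p$. Uniformly consistent estimation on these classes is then possible if and only if $n\alpha\to\infty$.

## 5. Conclusion

For halfspace depth and bounded costs, under the margin condition, the lowest reachable level is of order $1/n$. The leave-one-out estimator attains the minimax rate without knowledge of $\gamma$ or $F$.

Some questions remain. We prove optimality of the term $(n\alpha)^{-\gamma/2}$ only for halfspace depth, in the worst case over $\mathcal C(\alpha,p)$, and our least favorable laws are singular. Faster rates may be possible in smooth subclasses. We do not determine the optimal dependence on $d$. Finally, Corollary 3.7(ii) says nothing at the exceptional levels, although Remark 6.4 shows that uniform results need some condition such as (H2).

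## 6. Proofs

### 6.1. Upper bounds

In this subsection $p=F(\alpha)$, $M=M(\alpha)$, $T=D(X)$ and $I=\{i\le n_2:D(X_i)\le\alpha\}$.

**Proof of Theorem 3.1.** For (i) we may assume $R<1/2$, so that $\rho\le1\le n_2p$. Lemmas 6.1 and 6.2 below give
$$\mathbb E\Big|\sum_{i\in J}(Y_i-\theta_\alpha)\Big|\le4Mn_2pR$$
and, since $|I|$ is binomial with parameters $(n_2,p)$,
$$\mathbb E\big||J|-n_2p\big|\le\sqrt{n_2p}+n_2p\rho\le n_2pR.\tag{6.1}$$
Hence $\mathbb P(|J|<n_2p/2)\le2R$. Outside this event, $|\hat\theta_\alpha-\theta_\alpha|$ is at most $2(n_2p)^{-1}|\sum_{i\in J}(Y_i-\theta_\alpha)|$, whose mean is at most $8MR$. Markov's inequality proves (i).

For (ii), put $k=c_0m\alpha^{2-\kappa}$. If $k<4\Lambda^2$, then $R^*\ge1/2$ and the claim is trivial. Otherwise Lemma 6.3 bounds $R$ by a multiple of $R^*$ depending only on $c$, and (i) applies. ∎

**Lemma 6.1.** *If (H1) holds and $\rho\le1$, then*
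$$\mathbb E|I\Delta J|\le n_2p\rho,\qquad\mathbb E\sum_{i\in I\Delta J}|Y_i-\theta_\alpha|\le3Mn_2p\rho^\gamma.$$

*Proof.* If $i\in I\Delta J$, then $|D_m^{(i)}(X_i)-D(X_i)|\ge|D(X_i)-\alpha|$. For both estimators, $D_m^{(i)}$ is independent of $(Y_i,X_i)$. Let $\varepsilon\uparrow|D(X_i)-\alpha|$ in (H1) and use $t+|t-\alpha|\le\alpha+2|t-\alpha|$. This gives
$$\mathbb P(i\in I\Delta J\mid Y_i,X_i)\le\psi(D(X_i)),$$
which also holds when $D(X_i)=\alpha$, since $\psi(\alpha)=1$. The first claim follows.

As $|\theta_\alpha|\le M$ and $\rho\le\rho^\gamma$, it remains to prove $\mathbb E[|Y|\psi(T)]\le2Mp\rho^\gamma$. This is immediate if $\gamma=1$, for then $M=\|Y\|_\infty$. Let $\gamma<1$ and set $\bar\psi(t)=\psi(t\vee\alpha)\ge\psi(t)$. For $s\in(0,1)$, the set $\{t\ge0:\bar\psi(t)\ge s\}$ is an interval $[0,t_s]$ with $t_s\ge\alpha$. Therefore
$$\mathbb E[|Y|^r\psi(T)]\le\int_0^1\mathbb E[|Y|^r\mathbf 1_{T\le t_s}]\,ds\le M^r\,\mathbb E\bar\psi(T)\le M^rp(1+\rho).$$
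Hölder's inequality gives $\mathbb E[|Y|\psi(T)]\le M(2p)^{1-\gamma}(p\rho)^\gamma\le2Mp\rho^\gamma$. ∎

**Lemma 6.2.** *We have $\mathbb E|\sum_{i\in I}(Y_i-\theta_\alpha)|\le4M(n_2p)^{1-\bar\gamma}$.*

*Proof.* The variables $Z_i=(Y_i-\theta_\alpha)\mathbf 1_{i\in I}$ are i.i.d. and centered. By monotonicity of conditional norms,
$$\mathbb E|Z_i|^q\le(2M)^qp\quad\text{for every finite }q\in[1,r].\tag{6.2}$$
For independent centered variables and $1\le q\le2$, the von Bahr–Esseen inequality [4] states that $\mathbb E|\sum Z_i|^q\le2\sum\mathbb E|Z_i|^q$. Apply it with $q=r\wedge2$, for which $1/q=1-\bar\gamma$. ∎

**Lemma 6.3.** *If (H2) holds and $k=c_0m\alpha^{2-\kappa}\ge4\Lambda^2$, then $\rho\le C_0c\Lambda/\sqrt k$ for an absolute constant $C_0$.*

*Proof.* With $U=|T-\alpha|/\alpha$, we have $\psi(T)\le c\exp(-kU^2/(1+2U))$. The inequality $kU^2/(1+2U)\le s$ implies $U\le\varepsilon_s:=\sqrt{s/k}+2s/k$. Since $k\ge4\Lambda^2$ and $\Lambda\ge1$,
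$$\varepsilon_s\le(\sqrt s+s)/\sqrt k,\qquad\Lambda\varepsilon_s\le(\sqrt s+s)/2.$$
By (H2),
$$\rho\le\frac cp\int_0^\infty e^{-s}\,\mathbb P(U\le\varepsilon_s)\,ds\le\frac{c\Lambda}{\sqrt k}\int_0^\infty(\sqrt s+s)e^{(\sqrt s-s)/2}\,ds,$$
and the last integral is finite. ∎

**Proof of Corollary 3.2.** Take $\kappa=0$ and $m=n_1$. Separating $T\le2\alpha$ from $T>2\alpha$ gives, for small $\alpha$,
$$p\rho\le c\sqrt{\frac\pi{c_0n_1}}\max_{[0,2\alpha]}F'+ce^{-c_0n_1\alpha^2}.$$
Thus $p^{\gamma-1}\rho^\gamma=(p\rho)^\gamma/p=O(w^{-1}+v^{-1})$. Also $p^{\gamma-1}(n_2p)^{-1/2}=p^{1/2}u^{-1}$. It follows that $R\le p^{\gamma-1}R\to0$. Theorem 3.1(i) and (2.1) give the result. ∎

**Proof of Corollary 3.3.** The sum $\sum Z_i$ has variance $n_2p\sigma_\alpha^2$. For $q=r\wedge3>2$, (6.2) bounds its Lyapunov ratio by $(2M/\sigma_\alpha)^q(n_2p)^{1-q/2}\to0$. So $\sum Z_i/(\sigma_\alpha\sqrt{n_2p})$ is asymptotically standard normal. By Lemma 6.1, replacing $I$ by $J$ changes this variable by $O_P(\sqrt{n_2p}\,\rho^\gamma)=o_P(1)$. Finally, (6.1) gives $|J|/(n_2p)\to1$ in probability, and Slutsky's lemma applies. ∎

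**Proof of Proposition 3.4.** We use the covering argument of the Hardy–Littlewood maximal inequality. We may assume $\Lambda\ge12\beta$. Put $\ell=\Lambda/2$, $A=\log(1/\alpha_0)$ and $G(a)=-\log F(e^{-a})$. The function $G$ is finite, nonnegative and nondecreasing on $\mathbb R$, and $G(b)\le\beta b$ for $b\ge A$.

Let $a\in[0,A]$ with $e^{-a}\in E_\Lambda$. Then (3.1) fails, so $|G(b)-G(a)|>\ell|b-a|$ for some $b$. Necessarily $b\le2A$, because otherwise $G(b)-G(a)\le\beta b\le2\beta(b-a)$. After a slight enlargement, $a$ lies in an open interval $(s,t)$ with $t\le3A$ and $G(t)-G(s)>\ell(t-s)$.

Any compact subset of the union of these intervals has a minimal finite subcover. Such a cover splits into two families of pairwise disjoint intervals, each of total length at most $G(3A)/\ell$. So the union has Lebesgue measure at most $6\beta A/\ell=12\beta A/\Lambda$. ∎

**Proof of Corollary 3.7.** Part (i) follows from Theorem 3.1(ii) and Propositions A.1 and A.2. For (ii), consider the levels at which (H2) fails with constant $\Lambda(\alpha)$. For every fixed $\Lambda_0$, all sufficiently small such levels lie in $E_{\Lambda_0}$. By (3.2) and Proposition 3.4, their upper logarithmic density is at most $24/\Lambda_0$, hence zero. At the other levels, Theorem 3.1(ii) applies with $R^*\to0$. ∎

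**Proof of Corollary 3.9.** Gaussian convolution gives
$$D_h(x)=C_h\exp\big(-\tfrac12\|(\Sigma+h^2I_d)^{-1/2}(x-\mu)\|^2\big)$$
for some $C_h>0$ (see [2, Proposition A.1]). Hence $\log(C_h/D_h(X))$ has the law of $\frac12\sum_i\frac{\lambda_i}{\lambda_i+h^2}N_i^2$, where the $\lambda_i$ are the eigenvalues of $\Sigma$ and the $N_i$ are independent standard normal variables. Bound this sum below by the term with the largest coefficient, and above by giving every term that coefficient. The chi-squared tails yield the stated order of $F(\alpha)$.

In polar coordinates the sum equals $W\Gamma$. Here $\Gamma$ has the Gamma$(d/2,1)$ law, $W$ is independent of $\Gamma$, and $W\ge1/\ell$ with $\ell=1+h^2/\lambda_{\min}$. As $d\ge2$, the density $g$ of $\Gamma$ satisfies $g(y+s)\ge e^{-s}g(y)$ for $y\in\mathbb R$ and $s\ge0$. Conditioning on $W$ gives $F(te^{-s})\ge e^{-\ell s}F(t)$. Thus (3.1) holds at every level, and Theorem 3.1(ii) gives (3.3). The last claim follows from $m\ge n_2-1$ and $F(\alpha)=o(\alpha)$. ∎

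### 6.2. Lower bounds

We use Le Cam's two-point method. If two laws of the data are within total variation distance $1/2$, then under one of them any estimator errs by at least half the difference of the targets, with probability at least $1/4$. By Pinsker's inequality, it suffices that their Kullback–Leibler divergence be at most $1/2$. This divergence is additive over independent observations and is bounded by the $\chi^2$ divergence.

**Proof of Proposition 4.1.** We localize the usual constructions for the estimation of a mean (see [8]). Let $W$ be independent of $X$.

If $\gamma\ge1/2$, put $\delta=\frac12(1\wedge(n_2p)^{-1/2})$ and $Y=p^{\gamma-1}W\mathbf 1_{D(X)\le\alpha}$, where $W\in\{-1,1\}$ has mean $0$ or $\delta$. The divergence is at most $n_2p\delta^2\le1/4$, and the targets differ by $p^{\gamma-1}\delta$.

If $\gamma<1/2$, put $\delta=\frac12(1\wedge(n_2p)^{-1})$. Compare $Y=0$ with $Y=(p\delta)^{\gamma-1}W\mathbf 1_{D(X)\le\alpha}$, where $W$ is Bernoulli$(\delta)$. The total variation distance is at most $n_2p\delta\le1/2$, and the targets differ by $p^{\gamma-1}\delta^\gamma$.

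In all cases $\|Y\|_r\le1$, and the claim follows. ∎

**Proof of Theorem 4.2.** *Upper bound.* On $\mathcal C(\alpha,p)$ we have $M(\alpha)\le p^{\gamma-1}$, so the estimator $0$ has error at most $p^{\gamma-1}$. For the leave-one-out estimator, $m\ge n/2$, and Example 3.5 gives
$$R^*\le\bar R:=C_1d^{\gamma/2}\{(n_2p)^{-\bar\gamma}+(n\alpha)^{-\gamma/2}\}$$
with $C_1$ absolute. Let $C_2$ be the constant of Theorem 3.1(ii) for $c=7$. If $\bar R\le1/(10C_2)$, that theorem with $z=10C_2$ bounds the error by $10C_2p^{\gamma-1}\bar R$ with probability at least $4/5$. In all cases, $\mathcal R\le p^{\gamma-1}(1\wedge10C_2\bar R)$.

*Construction for the lower bound.* We build laws in which a mass of order $\alpha$ determines the depth of a mass of order $p$. They are carried by a plane, whose points have the same depth in the plane as in $\mathbb R^d$. Write $u_\phi=(\cos\phi,\sin\phi)$. For $\delta\in[0,1/4]$, the atomless law $P_\delta$ has three parts:

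* mass $3p$, uniform on the unit circle;
* mass $3(1+\delta)\alpha\le15p/4$ on the circle of radius $2$, with angular density
$$g_\delta(\phi)=\alpha\Big(\frac{3(1+\delta)}{2\pi}+\frac{\cos\phi}{2\sqrt3}\Big)\ge\frac\alpha6;$$
* the remaining mass, which is at least $1/2$, uniform on the segment $[-\frac12,\frac12]\times\{0\}$.

*Depths.* Points of the outer circle have depth $0$. The tangent halfplane $H_\phi=\{y:\langle y,u_\phi\rangle\ge1\}$ has mass
$$\int_{\phi-\pi/3}^{\phi+\pi/3}g_\delta=\alpha\big(1+\delta+\tfrac12\cos\phi\big).\tag{6.3}$$
Any halfplane with $u_\phi$ on its boundary has the form $\{y:\langle y,u_{\phi\pm\omega}\rangle\ge\cos\omega\}$ with $\omega\in[0,\pi]$. It contains $H_{\phi\pm\omega}$ and an arc of the unit circle of mass $3p\omega/\pi$. Its mass is therefore at least
$$P_\delta(H_\phi)-\alpha\omega/2+3p\omega/\pi\ge P_\delta(H_\phi).$$
So (6.3) is the depth of $u_\phi$.

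A closed halfplane containing a point $x$ of the segment contains a third of the unit circle, some $H_\phi$, and one of the two pieces into which $x$ cuts the segment. The depth of $x$ is thus at least $3\alpha/2$ plus the mass of the lighter piece.

*Membership in the class.* Within the support, the risk region consists of the outer circle and the arc $\{u_\phi:\cos\phi\le-2\delta\}$. This arc is between a third and a half of the unit circle, so $p\le F(\alpha)\le6p$.

Now consider the event $|HD(X)-\alpha|\le\varepsilon\alpha$. On the unit circle it reads $|\cos\phi+2\delta|\le2\varepsilon$. For uniform $\phi$, the density of $\cos\phi$ is at most $1/2$ on $[-3/4,3/4]$. The event therefore covers a fraction at most $2\varepsilon$ of the unit circle if $\varepsilon\le1/8$, and at most $8\varepsilon$ in every case. The outer circle contributes only if $\varepsilon\ge1$, hence at most $4p\varepsilon$. The segment contributes at most $2\alpha\varepsilon$. The total is at most $30p\varepsilon$, which proves (H2).

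*Two points.* Take $\delta=\frac15(1\wedge(n\alpha)^{-1/2})$. Then
$$\chi^2(P_\delta,P_0)\le2\pi\Big(\frac{3\alpha\delta}{2\pi}\Big)^2\frac6\alpha+2(3\alpha\delta)^2\le10\alpha\delta^2.$$
The set $A=\{u_\phi:-2\delta<\cos\phi\le0\}$ has the same mass $s=3p\arcsin(2\delta)/\pi\ge p\delta$ under both laws. Under both, set $Y=s^{\gamma-1}\mathbf 1_A(X)$, so that $\|Y\|_r=1$. The divergence between the laws of the data is at most $10n\alpha\delta^2\le2/5$.

Under $P_\delta$ we have $\theta_\alpha=0$, whereas under $P_0$ we have $\theta_\alpha\ge s^\gamma/(6p)$. Hence
$$\mathcal R\ge\tfrac1{60}p^{\gamma-1}\big(1\wedge(n\alpha)^{-\gamma/2}\big).$$
Proposition 4.1 applied to $P_0$ also gives $\mathcal R\ge\frac1{24}p^{\gamma-1}(1\wedge(n_2p)^{-\bar\gamma})$. Together these yield $\mathcal R\ge\Psi/120$. ∎

**Remark 6.4.** Delete the cosine from $g_\delta$, and let $Y$ be the indicator of the unit circle. That circle now has constant depth $\alpha(1+\delta)$. So $\theta_\alpha\ge1/2$ for $\delta=0$ and $\theta_\alpha=0$ for every $\delta>0$, while $F(\alpha)\ge3\alpha$. Letting $\delta\to0$ shows that, if (H2) is simply dropped, no sample size gives uniformly accurate estimation.

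## Appendix A. Some properties of halfspace depth

**Proposition A.1.** *For every law on $\mathbb R^d$, every $x$, every $m\ge1$ and every $a\ge d$,*
$$\mathbb P\Big(HD_m(x)<HD(x)-400\sqrt{aHD(x)/m}\Big)\le6e^{-a}.\tag{A.1}$$
*Moreover, (H1) holds with $\kappa=1$, $c=7$ and $c_0=1/(400^2d)$.*

**Proposition A.2.** *There is a constant $\Lambda_d$ such that, for $D=HD$, every log-concave density on $\mathbb R^d$ satisfies (H2) with $\Lambda=\Lambda_d$ at all levels $\alpha\le e^{-4}$.*

General relative Vapnik–Chervonenkis bounds would lose a logarithm in (A.1). We avoid it through a sampling identity of the kind used by Clarkson [6] and Gärtner and Welzl [12]. Hayakawa, Lyons and Oberhauser [14] use a minimum-norm point and a comparison of sample sizes in a similar way to bound the probability that $HD_m(x)=0$. We combine these ideas with chaining and a union bound of sample-compression type [17].

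Fix $z_1,\dots,z_N\in\mathbb R^d$. For $S\subset[N]$, put
$$K(S)=\min_{\|u\|=1}|\{i\in S:\langle u,z_i\rangle\le0\}|,\qquad K=K([N]).$$
For $q\in(0,1)$, let $S_q$ contain each index independently with probability $q$.

**Lemma A.3.** *There is a finite family of pairs $(B_w,V_w)$ of disjoint subsets of $[N]$, with $|B_w|\le d$, having the following properties.*

*(a) For every $S$ and $w$, $K(S)\le|S\cap V_w|$. For every $S$, equality holds for some $w$ with $B_w\subset S$. In particular $|V_w|\ge K$.*

*(b) For every $q\in(0,1)$,*
$$\sum_wq^{|B_w|}(1-q)^{|V_w|}=\mathbb P(K(S_q)=0)\le1.\tag{A.2}$$

*Proof.* Choose $b\in(0,\infty)^N$ so that, for every $w\in\mathbb R^d$, the vectors $z_i$ with $\langle w,z_i\rangle=b_i$ are linearly independent. This only requires avoiding one hyperplane for each dependent subfamily.

We have $K(S)=0$ exactly when the polyhedron $Q_S=\{w:\langle w,z_i\rangle\ge b_i\text{ for }i\in S\}$ is nonempty. In that case, let $w_S$ be its point of minimum norm. By the Karush–Kuhn–Tucker conditions, $w=w_S$ if and only if $w\in Q_S$ and $w$ is a nonnegative combination of those $z_i$, $i\in S$, with $\langle w,z_i\rangle=b_i$.

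Let $w$ range over the distinct points $w_S$. Each has a unique expansion in the vectors $z_i$, $i\in[N]$, with $\langle w,z_i\rangle=b_i$, and the coefficients are nonnegative. Let $B_w$ be the support of this expansion and $V_w=\{i:\langle w,z_i\rangle<b_i\}$. Then $w_S$ exists and equals $w$ exactly when $B_w\subset S$ and $S\cap V_w=\emptyset$. This proves (b).

The inequality in (a) holds because $V_w\supset\{i:\langle w,z_i\rangle\le0\}$. For equality, let $u$ attain $K(S)$, and take $w=w_{S'}$ with $S'=\{i\in S:\langle u,z_i\rangle>0\}$. Then $B_w\subset S'$ and $S\cap V_w\subset S\setminus S'$. ∎

**Lemma A.4.** *Let $0<\varepsilon\le K$. Let $A_1,\dots,A_L$ be among the sets $V_w$, with $|A_i|\le K+\varepsilon$ and $|A_i\Delta A_j|>6\varepsilon$ for $i\ne j$. Then $L\le16(2K/\varepsilon)^{4d}$.*

*Proof.* Assume $L\ge2$, and put $\lambda=(\log L)/(2\varepsilon)$ and $q=1-e^{-\lambda}$. If $S_q$ misses some $A_i$, then $K(S_q)=0$. Since $|A_i\cup A_j|\ge K+3\varepsilon$ for $i\ne j$, Bonferroni's inequality gives
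$$\mathbb P(K(S_q)=0)\ge Le^{-\lambda(K+\varepsilon)}-\tfrac12L^2e^{-\lambda(K+3\varepsilon)}=\tfrac12L^{1/2}e^{-\lambda K}.$$
Put $\lambda'=\lambda\varepsilon/(2K)$ and $q'=1-e^{-\lambda'}$. By concavity, $q/q'\le\lambda/\lambda'$. Comparing (A.2) term by term at $q$ and $q'$, we obtain
$$\mathbb P(K(S_q)=0)\le(\lambda/\lambda')^de^{-(\lambda-\lambda')K}=(2K/\varepsilon)^dL^{1/4}e^{-\lambda K}.$$
The two bounds give the result. ∎

**Lemma A.5.** *Let $q\in(0,1)$, $k=qK$ and $a\ge d$. Then $\mathbb P(K(S_q)<k-400\sqrt{ka})\le3e^{-a}$.*

*Proof.* Put $\eta=\sqrt{ka}$. We may assume $k>400\eta$, so that $\tau:=a/\eta=\eta/k<1/400$. Write
$$\mu(A)=q|A|,\qquad G(A)=\mu(A)-|A\cap S_q|,\qquad\xi_w=\mu(V_w)-k\ge0.$$
Inequality (2.2) applies to $G(A)-G(A')$ with variance bound $\mu(A\Delta A')$.

*Chaining.* Let $\varepsilon_j=2^{-j}k$, and choose $j_0$ with $\eta\le\varepsilon_{j_0}<2\eta$. For $0\le j\le j_0$, let $\mathcal N_j$ be a maximal subfamily of $\{V_w:\xi_w\le\varepsilon_j\}$ whose distinct members satisfy $\mu(A\Delta A')>6\varepsilon_j$. Lemma A.4, with $\varepsilon=2^{-j}K$, gives
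$$|\mathcal N_j|\le16\cdot2^{4d(j+1)}\le e^{6a(j+1)}.$$
Each $A\in\mathcal N_j$ has a parent $A^-$ with $\mu(A\Delta A^-)\le12\varepsilon_j$. For $j\ge1$ it is chosen in $\mathcal N_{j-1}$ by maximality, and for $j=0$ it is $\emptyset$.

Apply (2.2) with $y=7a(j+1)$, noting that $a\le2^{-j}\eta$ for $j\le j_0$. Outside an event of probability at most $\sum_je^{-a(j+1)}\le2e^{-a}$, all $j\le j_0$ and $A\in\mathcal N_j$ satisfy
$$G(A)-G(A^-)\le\sqrt{168(j+1)2^{-j}}\,\eta+7a(j+1)\le20(j+1)2^{-j/2}\eta.$$
Since $\sum_{j\ge0}(j+1)2^{-j/2}<12$, this gives
$$G(A)\le240\eta\quad\text{for all }A\in\mathcal N:=\{\emptyset\}\cup\bigcup_{j\le j_0}\mathcal N_j.\tag{A.3}$$

*The last link.* For each $w$ there is a deterministic $A_w\in\mathcal N$ with $\mu(V_w\Delta A_w)\le12(\xi_w+\eta)$. If $\xi_w>k$, take $\emptyset$. Otherwise take a nearest member of $\mathcal N_j$, for the largest $j\le j_0$ with $\xi_w\le\varepsilon_j$.

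Put $y_w=\xi_w+100\eta$ and $G_w=G(V_w)-G(A_w\setminus B_w)$. As $V_w\cap B_w=\emptyset$, the variable $G_w$ is independent of $\{B_w\subset S_q\}$ and has variance at most $12y_w$. By (2.2),
$$\mathbb P(\exists w:B_w\subset S_q,\ G_w>y_w)\le e^{-4\eta}\sum_wq^{|B_w|}e^{-\xi_w/25}.\tag{A.4}$$
Now use (A.2) at $\tau q$, together with $1-\tau q\ge e^{-2\tau q}$ and $\tau^a\ge e^{-a/\tau}=e^{-\eta}$:
$$1\ge\tau^a\sum_wq^{|B_w|}e^{-2\tau(k+\xi_w)}\ge e^{-3\eta}\sum_wq^{|B_w|}e^{-\xi_w/25}.$$
So the probability in (A.4) is at most $e^{-\eta}\le e^{-a}$.

Outside the two exceptional events, take $w$ attaining equality in Lemma A.3(a) for $S_q$, with $B_w\subset S_q$. By (A.3) and $d\le\eta$,
$$G(V_w)\le y_w+G(A_w)+d\le\xi_w+341\eta.$$
Hence $K(S_q)=k+\xi_w-G(V_w)\ge k-341\eta$. ∎

**Proof of Proposition A.1.** Let $X_1,X_2,\dots$ be i.i.d. with law $P$. Put $z_i=X_i-x$ and $t=HD(x)$, so that $K([l])=lHD_l(x)$. For $N>m$, draw $S_q$ independently with $q=m/N$. Then $k=mHD_N(x)\to mt$ almost surely, by the Glivenko–Cantelli theorem for halfspaces.

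The function $K(\cdot)$ is increasing for inclusion. Also $\mathbb P(|S_q|\le m)\ge1/2$, since an integer mean of a binomial law is a median. By exchangeability,
$$\mathbb P(mHD_m(x)\le y)\le2\,\mathbb P(K(S_q)\le y).$$
Fix $y<mt-400\sqrt{mta}$. Lemma A.5, applied conditionally on the points, shows that the right-hand side has upper limit at most $6e^{-a}$ as $N\to\infty$. Letting $y$ increase proves (A.1).

If $t>0$, put $a=m\varepsilon^2/(400^2t)$. Then $\mathbb P(HD_m(x)<t-\varepsilon)\le6e^{-a/d}$, by (A.1) if $a\ge d$ and trivially otherwise. If $t=0$, this event is empty. For the other tail, apply (2.2) to closed halfspaces containing $x$ whose masses decrease to $t$. This gives
$$\mathbb P(HD_m(x)>t+\varepsilon)\le e^{-m\varepsilon^2/(2t+2\varepsilon)}.$$
Adding the two bounds proves (H1). ∎

**Proof of Proposition A.2.** Center the log-concave density $f$ at its mean. We use four known facts.

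* The survival functions of its one-dimensional marginals are log-concave (Prékopa's theorem). So $\Phi=-\log HD$ is convex, as a supremum of convex functions.
* $HD(0)\ge1/e$ (Grünbaum's inequality; see [18]).
* $\sup f\le e^df(0)$ (Fradelizi [11]).
* There is $C_d\ge1$, depending only on $d$, such that $F(\lambda t)\le C_d\lambda^2F(t)$ for $\lambda>1$ and $0<t<1/\lambda$. This is [13, Theorem 1.1] for $d\ge2$ and is immediate for $d=1$.

By (3.2), the last inequality extends to all $t\in(0,1)$.

Fix a unit vector $u$, and set $y(s)=\sup\{y\ge0:\Phi(yu)\le s\}$ for $s\ge1$. This function is finite, nonnegative, nondecreasing and concave. For $3\le a\le b\le a+1$, concavity gives
$$y(b)-y(a)\le(b-a)\big(y(a)-y(a-1)\big),\qquad y(b)\le\frac{b-1}{a-2}\,y(a-1)\le3y(a-1).$$
For $0\le y'\le y''$, we have $f(y'u)\ge f(0)\wedge f(y''u)\ge e^{-d}f(y''u)$. Hence every value of $y^{d-1}f(yu)$ on $(y(a),y(b))$ is at most $(3e)^d$ times every value on $(y(a-1),y(a))$. Integration in polar coordinates yields
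$$\mathbb P(a<\Phi(X)\le b)\le(3e)^d(b-a)F(e^{1-a}).$$

Let $\alpha\le e^{-4}$. For $\varepsilon\le1/4$, take $a=\log(1/\alpha)-2\varepsilon$ and $b=\log(1/\alpha)+2\varepsilon$. Then
$$\mathbb P(|HD(X)-\alpha|\le\varepsilon\alpha)\le4\varepsilon(3e)^dF(5\alpha)\le100(3e)^dC_d\,\varepsilon F(\alpha).$$
For $\varepsilon>1/4$, the same probability is at most $F((1+\varepsilon)\alpha)\le4C_d\,\varepsilon e^{2\varepsilon}F(\alpha)$. Thus $\Lambda_d=100(3e)^dC_d$ is admissible. ∎
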